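\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fb}{\mathrm{fb}}

\begin{document}
\title[Capacity for inputs with rare transitions]{Channel Capacity for
inputs with rare transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a finite memoryless channel with distinct rows whose input may
change value in at most a fraction $p$ of the time steps. We find its
capacity, with and without feedback, up to $o(p)$ as $p\to0$. Without
feedback, a Markov chain with rare transitions is optimal to this order.
Feedback gains a positive amount per transition unless the channel is
noiseless. The limiting gain is less than one nat, and for binary inputs
its supremum is Euler's constant. For binary inputs we also give an
optimal feedback scheme for every $p$, and deduce an exact formula for the
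feedback capacity of the binary symmetric channel under this constraint.
\end{abstract}

\maketitle

Let $Q$ be a memoryless channel with finite input alphabet $S$, $|S|\ge2$,
and finite output alphabet $T$. We write $Q_i(y)$ for the probability that
the input $i$ produces the output $y$, and for a word $y\in T^n$ we put
$Q_i(y)=\prod_kQ_i(y_k)$. Throughout, the rows $Q_i$ are assumed to be
distinct, so that the channel is \emph{statistically distinguishing} in
the sense of Peres and Quas \cite{PQ}. We call it \emph{noisy} if two
different inputs can produce the same output. Logarithms are natural, and
$g(s)=-s\log s-(1-s)\log(1-s)$.

Peres and Quas took as input an irreducible Markov chain $X$ with
transition matrix $I+pA$. They proved that the entropy $h(X|Y)$ which
fails to reach the output $Y$ is $O(p)$, and that it is $\Theta(p)$ if
some transition joins two inputs with a common output. The loss arises
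because the receiver cannot tell exactly when each transition took place.
We ask whether a sender who is free to choose the transitions can do
better than a Markov chain. The sender might use only an agreed set of
times, or might watch the output and wait for a moment at which a
transition will be conspicuous.

In a code of length $n$, the input $X_k$ is a function of the message. In
a code with \emph{feedback}, it is a function of the message and of
$Y_1^{k-1}$. In both cases we require that $X_1^n$ always contain at most
$pn$ \emph{transitions} (i.e. indices $k$ with $X_{k+1}\ne X_k$). Let
$C(p)$ and $C_\fb(p)$ be the suprema of the rates achievable with
vanishing error probability, without and with feedback.

The answer involves two constants attached to each pair of inputs $i\ne
j$. Let $(Y_k)_{k\in\mathbb Z}$ be independent, with law $Q_i$ for $k\le0$
and $Q_j$ for $k>0$. The likelihood ratio for the hypothesis that the last
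$i$ was sent at time $t$ is
\[
L_t=\prod_{k=1}^t\frac{Q_i(Y_k)}{Q_j(Y_k)}\quad(t\ge0),\qquad
L_t=\prod_{k=t+1}^0\frac{Q_j(Y_k)}{Q_i(Y_k)}\quad(t<0),
\]
and $w_t=L_t/\sum_sL_s$ is the posterior distribution of the time of the
transition. Set
\begin{align*}
H_{ij}&=-\E\sum_tw_t\log w_t,\\
F_{ij}&=\sum_{n\ge1}\frac1n\sum_{y\in T^n}\min\big(Q_i(y),Q_j(y)\big)
\left(1+\log^+\frac{Q_i(y)}{Q_j(y)}\right),
\end{align*}
where words for which the minimum vanishes are omitted. Let $\rho$ and
$\rho_\fb$ be the spectral radii of the matrices with zero diagonal and
off-diagonal entries $e^{-H_{ij}}$ and $e^{-F_{ij}}$ respectively.

\begin{thm}\label{thm:main}
For every finite statistically distinguishing channel, as $p\to0$,
\begin{align}
C(p)&=p\log(1/p)+(1+\log\rho)\,p+o(p),\label{eq:C}\\
C_\fb(p)&=p\log(1/p)+(1+\log\rho_\fb)\,p+o(p).\label{eq:Cfb}
\end{align}
Moreover, let $\xi$ be a positive right eigenvector for $\rho$, and put
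$A_{ii}=-1$ and $A_{ij}=e^{-H_{ij}}\xi_j/(\rho\xi_i)$ for $i\ne j$. The
stationary Markov chain with transition matrix $I+pA$ satisfies
$h(X)-h(X|Y)=C(p)+o(p)$.
\end{thm}

Thus $G=\log(\rho_\fb/\rho)$ is the limiting value of feedback, in nats
per transition. Let $\gamma=0.577\ldots$ be Euler's constant.

\begin{thm}\label{thm:gain}
For a finite statistically distinguishing channel, $0<G<1$ if the channel
is noisy, and $G=0$ otherwise. If $|S|=2$, then $G<\gamma$. For the binary
symmetric channel with crossover probability $\epsilon$, we have
$G\to\gamma$ as $\epsilon\to1/2$.
\end{thm}

When $S=\{0,1\}$, the feedback problem can be solved for all $p$. Given
$0<u\le v<1$, we define the \emph{reflecting scheme} on $[u,v]$ as
follows. Write $\sigma_k=\PP(X_k=1|Y_1^{k-1})$ and
$\beta_k=\PP(X_k=1|Y_1^k)$, and start with $\sigma_1=u$. If $\beta_k<u$
and $X_k=0$, the sender switches to 1 with probability
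$(u-\beta_k)/(1-\beta_k)$. If $\beta_k>v$ and $X_k=1$, the sender switches
to 0 with probability $(\beta_k-v)/\beta_k$. There are no other
transitions. As a result, $\sigma_{k+1}$ is the point of $[u,v]$ nearest
to $\beta_k$. The \emph{information rate} of the scheme is the limiting
average of $I(X_k;Y_k|Y_1^{k-1})$.

\begin{thm}\label{thm:exact}
Consider a finite statistically distinguishing channel with $S=\{0,1\}$.
Let $\sigma_*$ be the probability of a 1 that achieves its unconstrained
capacity, and let $p_*=\sigma_*(1-\sigma_*)\sum_{y\in T}|Q_1(y)-Q_0(y)|$.
For $p\ge p_*$, $C_\fb(p)$ is the unconstrained capacity. For $0<p\le
p_*$, there is a reflecting scheme with transition rate $p$ and
information rate $C_\fb(p)$.

For the binary symmetric channel with $0<\epsilon<1/2$ we have
$p_*=1/2-\epsilon$, and the graph of $C_\fb$ over $(0,p_*]$ is the curve
\begin{equation}\label{eq:bsc}
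p=\ell(\epsilon)\,\frac{2s_n-1}{\langle\ell\rangle},\qquad
C_\fb(p)=-\ell(\epsilon)\,\frac{\langle g\rangle}{\langle\ell\rangle},
\qquad 0<u\le\tfrac12 .
\end{equation}
Here $\ell(s)=(2s-1)\log\frac s{1-s}$, $r=\epsilon/(1-\epsilon)$,
$s_k=u/(u+(1-u)r^k)$, $n$ is the least positive integer with $s_n\ge1-u$,
and
\[
\langle f\rangle=f(s_n)-f(s_0)+\frac{s_n-s_0}{s_0-s_{-1}}
\big(f(s_{-1})-f(s_0)\big).
\]
\end{thm}

The theorem of Peres and Quas, combined with a count of the admissible
inputs, shows that $C(p)=p\log(1/p)+O(p)$. The corresponding leading term
is known for two-level signals in white Gaussian noise (see Chayat and
Shamai \cite{CS}). We know of no earlier determination of the linear term,
or of the feedback capacity under this constraint. More is known for
run-length constraints. Han and Marcus \cite{HM} expand the capacity for a
fixed constraint as the noise tends to zero, whereas here the noise is
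fixed. Sabag, Permuter and Kashyap \cite{SPK} found the feedback capacity
of binary channels whose input has no two consecutive ones, and Li and Han
\cite{LH} and Thangaraj \cite{Thangaraj} showed that feedback can increase
capacity under that constraint.

For the binary symmetric channel, \eqref{eq:Cfb} becomes
\begin{equation}\label{eq:bscsmall}
C_\fb(p)=g(p)-\left(\log\frac{1-\epsilon}{(1-2\epsilon)^2}
+\frac{\epsilon}{1-2\epsilon}\log\frac{1-\epsilon}{\epsilon}\right)p+o(p).
\end{equation}
At the other end of the range, the part of \eqref{eq:bsc} on which $n=1$
is
\begin{equation}\label{eq:bsclarge}
C_\fb(p)=g\big(\epsilon+(1-2\epsilon)(p+\epsilon)\big)-g(\epsilon),
\qquad\frac{\sqrt r}{1+\sqrt r}\le p+\epsilon\le\frac12 .
\end{equation}

Several ingredients come from the related problem of detecting a change
quickly. The two halves of Theorem \ref{thm:main} correspond to the
Shiryaev--Roberts and CUSUM statistics, and $H_{ij}$ occurs in the
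analysis of the former by Tartakovsky, Pollak and Polunchenko \cite{TPP}.
The rule by which our sender uses feedback to time a transition is
essentially the least favourable prior with which Ritov \cite{Ritov}
proved the optimality of CUSUM. Equation \eqref{eq:theta} below is a
random walk version of an identity of Dieker and Yakir \cite{DY}. Equation
\eqref{eq:mellin} is a form of the formula of Patie and Savov \cite{PS}
for exponential functionals of L\'evy processes. We include short proofs
of both.

We now outline the argument for Theorem \ref{thm:main}. Cut time into
blocks of a large fixed length. For small $p$, only blocks with at most
one transition matter. Let $P_t$ be the law of the output of a block with
a transition at time $t$. If $t$ is chosen uniformly, the output law is
proportional to $\sum_tP_t$. With feedback, the sender can make it
proportional to $\max_tP_t$ (Shtarkov's normalized maximum likelihood
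\cite{Shtarkov}) by switching only at times $t$ that fit the output so far
better than all earlier times. In each case, no permitted way of choosing
$t$ has an appreciably larger divergence from this output law. The same
law therefore gives both the lower and the upper bound.

We need some notation and two standard facts. For a non-negative function
$V$ on a finite set, $|V|$ is the sum of its values. We fix $\eta\in(0,1)$
such that $\sum_{y\in T}\sqrt{Q_i(y)Q_j(y)}\le\eta$ whenever $i\ne j$. A
\emph{scheme} is a rule $X_k=f_k(U,Y_1^{k-1})$, where $U$ is independent
of the channel noise; without feedback, $f_k$ depends only on $U$. For a
given length $n$ we may take $U$ to be finite-valued. If $q$ is any
non-negative function on $T^n$ with $|q|\le1$, then
\begin{equation}\label{eq:dual}
I(U;Y_1^n)\le\E\log\frac{\prod_{k=1}^nQ_{X_k}(Y_k)}{q(Y_1^n)},
\end{equation}
with equality when $q$ is the law of $Y_1^n$. Taking $U$ to be the message
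and applying Fano's inequality turns this into an upper bound on capacity.
This is the usual duality bound, used for constrained inputs in
\cite{Thangaraj}.

Conversely, suppose that schemes of length $n\to\infty$ make at most
$(p+o(1))n$ transitions on average and have $I(U;Y_1^n)\ge(R-o(1))n$. Then
the corresponding capacity at $p$ is at least $R$. To see this, apply
Shannon's random coding argument to the memoryless channel $U\mapsto
Y_1^n$. Joining two uses of this channel costs at most one transition.
After appending a constant stretch of relative length $o(1)$, the law of
large numbers shows that the budget of transitions is respected with
probability tending to one. If it is ever exhausted, the sender keeps the
input constant and we count an error.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin by rewriting the constants. Fix $i\ne j$. Since
$\E\sqrt{L_t}\le\eta^{|t|}$, the sum $\sum_tL_t$ has a finite moment of
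order $1/2$. For every non-negative measurable $\Phi$ we have
\begin{equation}\label{eq:shift}
\E\,\Phi(w)=\E\sum_tw_t\,\Phi(w_{t+\cdot}).
\end{equation}
Indeed, let $\PP^t$ be the law of the outputs when the last $i$ is sent at
time $t$, and under $\PP^t$ define $w$ using likelihood ratios relative to
$t$. On the event that each output between times $0$ and $t$ is possible
for both inputs, the two definitions of $w$ agree and
$d\PP^t/d\PP^0=w_t/w_0$. Off this event, $w_t=0$ under $\PP^0$ and $w_0=0$
under $\PP^t$. Hence
\[
\E^0[w_t\Phi(w_{t+\cdot})]=\E^t[w_0\Phi(w_{t+\cdot})]=\E^0[w_{-t}\Phi(w)],
\]
and summing over $t$ gives \eqref{eq:shift}.

Taking $\Phi(w)=-\log w_0$ gives $H_{ij}=\E\log\sum_tL_t<\infty$. Next put
$R=\max_{t<0}L_t$ and take $\Phi(w)=(1-\max_{t<0}w_t/w_0)^+$. This gives
\begin{equation}\label{eq:theta}
\theta_{ij}:=\E(1-R)^+=\E\sum_t\Big(w_t-\max_{s<t}w_s\Big)^+
=\E\max_tw_t>0.
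\end{equation}
Reversing time shows that $H_{ij}=H_{ji}$ and $\theta_{ij}=\theta_{ji}$.

Spitzer's identities \cite{Spitzer} state that if $S_n$ is a random walk
with bounded steps and $S_n^*=\max_{0\le k\le n}S_k$, then
\[
\sum_{n\ge0}z^n\E e^{sS_n^*}=\exp\sum_{n\ge1}\frac{z^n}n\E e^{sS_n^+}
\quad\text{and}\quad\E S_n^*=\sum_{k=1}^n\frac1k\E S_k^+ ,
\]
the first being an identity of power series in $z$. By truncation they
also hold if steps equal to $-\infty$ are allowed. For $0<s<1$,
H\"older's inequality gives $\varphi(s):=\E L_{-1}^s<1$. Multiplying the
first identity by $1-z$ and letting $z\uparrow1$, we obtain
\[
\E\max(1,R)^s=\exp\sum_{n\ge1}\frac1n\E(L_{-n}^s-1)^+ .
\]
Also $\E R^s=\varphi(s)\E\max(1,R)^s$ and $1-\varphi(s)=\exp(-\sum_n\E
L_{-n}^s/n)$. As $(1-R^s)^+=\max(1,R)^s-R^s$, it follows that
\begin{equation}\label{eq:psi}
\psi_{ij}(s):=\E(1-R^s)^+
=\exp\Big(-\sum_{n\ge1}\frac1n\E\min(1,L_{-n}^s)\Big).
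\end{equation}
Both sides are analytic in $s>0$, so this holds for all $s>0$. The second
identity gives
\begin{equation}\label{eq:m}
m_{ij}:=\E\log\max_{t\ge0}L_t
=\sum_{n\ge1}\frac1n\sum_{y\in T^n}Q_j(y)\log^+\frac{Q_i(y)}{Q_j(y)}.
\end{equation}
Together with \eqref{eq:psi} at $s=1$, this shows that
\begin{equation}\label{eq:F}
F_{ij}=m_{ij}-\log\theta_{ij}.
\end{equation}

We prove \eqref{eq:C} and \eqref{eq:Cfb} together. Consider a block of
length $K$ which is preceded by the input $i$. For $0\le t<K$, let
$P_t(y)=Q_i(y_1^t)Q_j(y_{t+1}^K)$ be the law of the output for the input
$i^tj^{K-t}$, and let $\E_t$ denote expectation under $P_t$. Without
feedback, set
\[
V=\sum_tP_t,\qquad a_t=1,\qquad\tau=1,\qquad\mu=H_{ij}.
\]
With feedback, set
\[
V=\max_tP_t,\qquad
a_t=\Big(1-\max_{0\le s<t}\frac{Q_j(y_{s+1}^t)}{Q_i(y_{s+1}^t)}\Big)^+,
\qquad\tau=\theta_{ij},\qquad\mu=m_{ij},
\]
where $a_0=1$, and $a_t=0$ if $Q_i(y_1^t)=0$. We attach the indices $ij$
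to these objects when needed. In both cases $a_t$ depends only on $y_1^t$,
and
\begin{equation}\label{eq:V}
V=\sum_ta_tP_t,\qquad|V|\ge K\tau,\qquad\lim_{K\to\infty}|V|/K=\tau .
\end{equation}
With feedback this holds because $a_tP_t=(P_t-\max_{s<t}P_s)^+$, and
because $\E_ta_t$ decreases to $\theta_{ij}$ as $t\to\infty$.

Without feedback we have
\begin{equation}\label{eq:nofb}
\E_t\log(V/P_t)=\mu(t):=\E\log\sum_{-t\le s<K-t}L_s .
\end{equation}
With feedback we have
\begin{equation}\label{eq:withfb}
\E_t\big[\log(V/P_t)\,\big|\,Y_1^t\big]\ge\mu(t):=
\E\log\max_{0\le s<K-t}L_s ,
\end{equation}
and equality holds wherever $a_t>0$, since there $P_s<P_t$ for all $s<t$.
In both cases $\mu(t)\le\mu$. By monotone convergence, for each $\delta>0$
the number of $t$ with $\mu(t)<\mu-\delta$ is bounded independently of
$K$.

Let $M_{ij}=\tau_{ij}e^{-\mu_{ij}}$ for $i\ne j$ and $M_{ii}=0$. By
\eqref{eq:F}, this is in each case the matrix in the theorem. For the rest
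of this proof $\rho$ denotes its spectral radius, and $\xi$ is a positive
vector with $M\xi=\rho\xi$.

We first prove the upper bound. Fix $\delta>0$ and let
\[
V'=e^{\delta-\mu}V+\sum_{t\colon\mu(t)<\mu-\delta}P_t .
\]
By \eqref{eq:nofb} and \eqref{eq:withfb}, for every $t$,
\begin{equation}\label{eq:test}
\E_t\log(P_t/V')\le0,
\end{equation}
and in the feedback case this remains true conditionally on $Y_1^t$. Using
\eqref{eq:V}, fix $K$ so large that $|V'_{ij}|\le Ke^{2\delta}M_{ij}$ for
all $i\ne j$. For $i,j\in S$, $y\in T^K$ and small $p$, define
\[
q(i;j,y)=\frac{p^{3/2}}{|S||T|^K}+
\begin{cases}
(1-Kpe^{2\delta}-p^{3/2})\,Q_i(y)&\text{if }j=i,\\[2pt]
p\,\xi_jV'_{ij}(y)/(\rho\xi_i)&\text{if }j\ne i.
\end{cases}
\]
Then $\sum_{j,y}q(i;j,y)\le1$. For a word made of blocks
$y^{(1)},y^{(2)},\ldots$, let $q(y)$ be the sum of
$|S|^{-1}\prod_lq(b_{l-1};b_l,y^{(l)})$ over all sequences $(b_l)$ in $S$.
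This has total mass at most one.

Take a code, padded so that its length $n$ is a multiple of $K$, and put
$X_0=X_1$. For the $l$th block write $i=X_{(l-1)K}$ and $j=X_{lK}$, let
$N$ be the number of transitions between these two times, and set
\[
\zeta_l=\log\frac{\prod_kQ_{X_k}(Y_k)}{q(i;j,Y^{(l)})}
-N\log\frac\rho p+\log\frac{\xi_j}{\xi_i},
\]
where the product is over the block. We apply \eqref{eq:dual}, keeping
only the term $b_l=X_{lK}$ of $q$. The terms $\log(\xi_j/\xi_i)$
telescope, so for $p<\rho$,
\begin{equation}\label{eq:sumzeta}
I(U;Y_1^n)\le np\log(\rho/p)+\sum_l\E\zeta_l+O(1).
\end{equation}
For small $p$ there are three cases. If $N=0$, then $\zeta_l\le
Kpe^{3\delta}$. If $N=1$ and the input is $i^tj^{K-t}$, then
$\zeta_l\le\log(P_t/V'_{ij})(Y^{(l)})$. If $N\ge2$, then
$\zeta_l\le\frac12\log p+O(1)$.

With feedback, the decision to make a second transition may depend on the
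output, so we treat the last two cases together. Condition on the message
and on the outputs up to position $t$ of the block, and suppose that these
dictate a first transition, from $i$ to $j'$, just after position $t$. Let
$\widetilde Y$ be the output that the block would have, with the same
noise, if no further transition were made. On its support, the function
$\log(P_t/V'_{ij'})$ takes finitely many values, which do not depend on
$p$. Hence for small $p$ we have
$\zeta_l\le\log(P_t/V'_{ij'})(\widetilde Y)$, whether or not a second
transition occurs. The conditional expectation of the right side is at
most zero by \eqref{eq:test}. Without feedback, the same argument applies
when we condition on the message alone. Thus $\E\zeta_l\le Kpe^{3\delta}$,
and by \eqref{eq:sumzeta} the capacity is at most
$p\log(\rho/p)+pe^{3\delta}$ for all small $p$. Since $\delta$ was
arbitrary, the upper bound follows.

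We turn to the lower bound. Fix $K$. Let $A_{ii}=-1$ and
$A_{ij}=M_{ij}\xi_j/(\rho\xi_i)$ for $i\ne j$, so that $A$ has zero row
sums, and let $\pi$ be the probability vector with $\pi A=0$. Put
$c_{ij}=KA_{ij}/|V_{ij}|$. By \eqref{eq:V},
\begin{equation}\label{eq:c}
c_{ij}\le e^{-\mu_{ij}}\xi_j/(\rho\xi_i).
\end{equation}
The sender starts from $X_0$ with law $\pi$ and acts as follows in a block
preceded by the input $i$. A point is drawn uniformly from $[0,1]$. For
$t=0,\ldots,K-1$ in turn, and for each $j\ne i$, a new subinterval of
length $pc_{ij}a_t^{ij}(Y_1^t)$ is marked off, disjoint from the earlier
ones. There is room for these when $p$ is small. If the subinterval
contains the point, the sender switches to $j$ and stays there for the
rest of the block. No feedback is used when $a_t\equiv1$.

Write $B_l=X_{lK}$. By \eqref{eq:V}, given $B_{l-1}=i$, the probability
that $B_l=j$ and $Y^{(l)}=y$ is
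\[
\bar q(i;j,y)=\begin{cases}(1-p\alpha_i(y))\,Q_i(y)&\text{if }j=i,\\
pc_{ij}V_{ij}(y)&\text{if }j\ne i,\end{cases}
\]
where $\alpha_i=\sum_{j\ne i}\sum_tc_{ij}a^{ij}_t$ has mean $K$ under
$Q_i$. In particular $(B_l)$ is a stationary Markov chain with matrix
$I+pKA$, and the scheme makes transitions at rate $p$. For $n$ a multiple
of $K$, the case of equality in \eqref{eq:dual} gives
\begin{equation}\label{eq:lower}
I(U;Y_1^n)\ge\frac nK\,\E\log
\frac{\prod_{k=1}^KQ_{X_k}(Y_k)}{\bar q(B_0;B_1,Y^{(1)})}
-H(B_0^{n/K}|Y_1^n).
\end{equation}
Blocks with no transition contribute $pK+O(p^2)$ to this expectation. By
\eqref{eq:nofb} and the case of equality in \eqref{eq:withfb}, we have
$\sum_t\E_t[a_t\log(V/P_t)]\le\mu|V|$. So by \eqref{eq:c}, blocks with a
transition contribute at least
\[
pK\sum_{i\ne j}\pi_iA_{ij}\big(-\log(pc_{ij})-\mu_{ij}\big)\ge
pK\sum_{i\ne j}\pi_iA_{ij}\log\frac{\rho\xi_i}{p\xi_j}
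=pK\log\frac\rho p .
\]

It remains to bound the last term of \eqref{eq:lower}. As in \cite{PQ}, we
use a window of polylogarithmic length. Let $J=\lceil\log^2p\rceil$. We
claim that
\begin{equation}\label{eq:B}
H(B_1|B_0,Y_1^{JK})\le C_0p+o(p),
\end{equation}
where $C_0$ does not depend on $K$. The event that the first $J$ blocks
contain two or more transitions has probability $O(p^2J^2)$. Revealing
whether it occurs, and revealing $B_1$ when it does, costs entropy $o(p)$.
On the complement we use the following consequence of
$\log(1+z)\le\sqrt z$: for non-negative numbers $z_b$ with sum $z$,
\[
\sum_bz_b\log(z/z_b)\le\sum_{b\ne b'}\sqrt{z_bz_{b'}} .
\]
Since the square root is subadditive, the remaining entropy given $B_0=i$
is at most
\[
\sum_{x,x'}\sum_{y\in T^{JK}}\sqrt{\PP(x,y|B_0=i)\,\PP(x',y|B_0=i)},
\]
where $x$ and $x'$ range over inputs with at most one transition and with
$x_K\ne x'_K$. Now $\PP(x,y|B_0=i)\le\prod_kQ_{x_k}(y_k)$. If $x$ has a
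transition, this bound may be multiplied by $cp$, where $c$ is independent
of $K$ by \eqref{eq:c}. Summing over $y$ then gives a factor $\eta$ for
each place at which $x$ and $x'$ differ.

One input of each pair, say $x$, is $i^tj^{JK-t}$ with $t<K$. If $x'$ does
not end in $j$, then the two differ in at least $(J-1)K$ places, and such
pairs contribute $O(J\eta^{J-1})=o(p)$. Otherwise $x'=i^{t'}j^{JK-t'}$
with $t'\ge K$. Such pairs contribute at most
$2|S|cp\sum_{t<K\le t'}\eta^{t'-t}\le2|S|cp/(1-\eta)^2$. This proves
\eqref{eq:B}.

By the chain rule and stationarity,
\[
H(B_0^{n/K}|Y_1^n)\le\frac nKH(B_1|B_0,Y_1^{JK})+(J+1)\log|S| .
\]
Letting $n\to\infty$ in \eqref{eq:lower}, we find that the capacity is at
least $p\log(\rho/p)+p-C_0p/K-o(p)$. As $K$ was arbitrary, this proves
\eqref{eq:C} and \eqref{eq:Cfb}.

Finally, replace the scheme without feedback by the stationary Markov
chain $I+pA$. The joint law of $(X_0^K,Y_1^K)$ changes by $O(p^2)$. The
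expectation in \eqref{eq:lower}, formed with the true block kernel, is
$H(B_1,Y_1^K|B_0)-H(Y_1^K|X_1^K)$, so it changes by $O(p^2\log(1/p))$. The
proof of \eqref{eq:B} applies as it stands. The information rate
$h(X)-h(X|Y)$ therefore satisfies the same lower bound, and it is at most
$C(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
If the channel is not noisy, then $H_{ij}=F_{ij}=0$ for all $i\ne j$, so
$G=0$. In general, Jensen's inequality together with \eqref{eq:theta} and
\eqref{eq:F} gives
\begin{equation}\label{eq:jensen}
H_{ij}=\E\log\max_{t\in\mathbb Z}L_t-\E\log\max_tw_t
\ge m_{ij}-\log\theta_{ij}=F_{ij}.
\end{equation}
Suppose that $i$ and $j$ have a common output. If some common output $y$
has $Q_i(y)\ne Q_j(y)$, order the pair so that $Q_j(y)>Q_i(y)$. Then
$L_{-1}>1$ with positive probability. Independently,
$\max_{t\ge0}L_t=1$ with positive probability, because $\theta_{ji}>0$.
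So \eqref{eq:jensen} is strict. If instead $Q_i$ and $Q_j$ agree on all
their common outputs, then $w$ is uniform on an interval whose length is
not constant, and Jensen's inequality is strict. The spectral radius of an
irreducible non-negative matrix is strictly increasing in each entry, so
$G>0$ for every noisy channel.

For the upper bounds we compare $H_{ij}$ with its analogue in continuous
time. Let $(e_t)$ be independent exponential random variables of mean one,
independent of the outputs, and set
\[
Z=\sum_{t\le0}e_tL_t,\qquad W_t=\sum_{s\le t}e_sw_s,\qquad
\Delta=\E[W_\infty\log W_\infty].
\]
Given $w$, the variable $W_\infty$ has mean one and variance
$\sum_tw_t^2$. By strict convexity, the inequality $z\log z\le z(z-1)$ and
\eqref{eq:shift},
\begin{equation}\label{eq:Delta}
0<\Delta\le\E\sum_tw_t^2=\E w_0 .
\end{equation}
We shall twice use the integration by parts formula $\E f(e_t)-f(0)=\E
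f'(e_t)$. With $\chi(z)=z\log z-z$, it gives
\[
w_t\,\E[\log W_t|w]=\E[\chi(W_t)-\chi(W_{t-1})|w].
\]
The sum of the right side over $t$ is $\E[\chi(W_\infty)|w]$, by dominated
convergence. Now apply \eqref{eq:shift} to $\Phi(w)=-\E[\log W_0|w]\ge0$
to get $\E\log W_0=\Delta-1$. Since $Z=W_0\sum_tL_t$, we obtain
\begin{equation}\label{eq:HZ}
H_{ij}=1-\Delta+\E\log Z .
\end{equation}

We next show that for complex $s$ with $|\Re s|<1$,
\begin{equation}\label{eq:mellin}
\E Z^s=\Gamma(1+s)e^{\Lambda(s)},\quad\text{where}\quad
\Lambda(s)=\sum_{n\ge1}\frac1n\,
\E\frac{L_{-n}(L_{-n}^s-1)}{L_{-n}-1}.
\end{equation}
The fraction is read as $s$ when $L_{-n}=1$ and as $0$ when $L_{-n}=0$.
The function $\E Z^s$ is analytic in the strip, because $Z\ge e_0$ and $\E
Z^b\le\sum_{n\ge0}\varphi(b)^n$ for $0<b<1$. For $|\Re s|\le b$, the
fraction is $O\big((1+|s|)(L_{-n}^b+L_{-n}^{1-b})\big)$. Hence the terms
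of the series are at most $1+|s|$ times a geometrically decreasing
sequence, and $\Lambda$ is analytic too. Each term is a finite sum and has
bounded real part, so $\Re\Lambda(s)=o(|s|)$ as $|s|\to\infty$ with $|\Re
s|\le1/2$.

We have $Z=e_0+L_{-1}Z'$, where $Z'$ is a copy of $Z$ independent of $e_0$
and $L_{-1}$. For $0<\Re s<1$, integration by parts gives
$(1-\varphi(s))\E Z^s=s\,\E Z^{s-1}$. In the same range,
$\Lambda(s)-\Lambda(s-1)=\sum_n\varphi(s)^n/n=-\log(1-\varphi(s))$.
Therefore $e^{-\Lambda(s)}\E Z^s/\Gamma(1+s)$ extends to an entire
function of period one. By Stirling's formula its modulus is at most
$e^{(\pi/2+o(1))|\Im s|}$. Since $\pi/2<2\pi$, all its non-constant
Fourier coefficients vanish. Its value at zero is one, which proves
\eqref{eq:mellin}.

Write $x(y)=|\log(Q_i(y)/Q_j(y))|$. Differentiating \eqref{eq:mellin} at
zero and using \eqref{eq:HZ} gives
\begin{equation}\label{eq:Hseries}
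H_{ij}=1-\gamma-\Delta+\sum_{n\ge1}\frac1n\sum_{y\in T^n}
\min\big(Q_i(y),Q_j(y)\big)\frac{x(y)}{1-e^{-x(y)}},
\end{equation}
where the last fraction is $1$ when $x(y)=0$. By \eqref{eq:psi},
\[
f_{ij}(s):=\frac{\psi_{ij}'(s)}{\psi_{ij}(s)}
=\sum_{n\ge1}\frac1n\sum_{y\in T^n\colon Q_i(y)>Q_j(y)>0}
Q_i(y)\,x(y)\,e^{-sx(y)}.
\]
This function is non-increasing and convex, and $f_{ij}(1)=m_{ij}$ by
\eqref{eq:m}. Put $D_{ij}=\sum_{k\ge1}f_{ij}(k)-\int_1^\infty f_{ij}$.
Summing and integrating term by term, we see from \eqref{eq:psi} and
\eqref{eq:Hseries} that
$H_{ij}+\log\theta_{ij}=1-\gamma-\Delta+D_{ij}+D_{ji}$. Thus
\begin{equation}\label{eq:gap}
H_{ij}-F_{ij}=1-\gamma-\Delta+D_{ij}+D_{ji}-m_{ij}.
\end{equation}
The quantity $\Delta$ is unchanged when $i$ and $j$ are exchanged.

The key estimates are
\begin{equation}\label{eq:key}
m_{ij}\le1\qquad\text{and}\qquad
D_{ij}-\tfrac12m_{ij}\le\gamma-\tfrac12 .
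\end{equation}
To prove them, note that $\psi_{ij}(s)/s=\int_0^\infty
e^{-sz}\PP(R<e^{-z})\,dz$. Hence $1/s-f_{ij}(s)$ is the mean of the
probability density on $(0,\infty)$ proportional to
$e^{-sz}\PP(R<e^{-z})$, and its second derivative in $s$ is the third
central moment of that density. The mean is positive, which gives the
first estimate. The density is non-increasing, so it is the law of a
uniform point of $[0,\kappa]$ for some positive random variable $\kappa$.
Its third central moment is then
\[
\tfrac14\E\kappa^3-\tfrac12\E\kappa\,\E\kappa^2+\tfrac14(\E\kappa)^3
=\tfrac14\E\big[\kappa(\kappa-\E\kappa)^2\big]\ge0 .
\]
So $1/s-f_{ij}(s)$ is convex. Now
\begin{equation}\label{eq:trap}
D_{ij}-\tfrac12m_{ij}=\sum_{k\ge1}\left(
\frac{f_{ij}(k)+f_{ij}(k+1)}2-\int_k^{k+1}f_{ij}\right).
\end{equation}
The trapezoidal rule overestimates the integral of a convex function, so
each term is at most the corresponding term for the function $1/s$. Those
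terms sum to $\gamma-\frac12$, and \eqref{eq:key} follows.

From \eqref{eq:key} we get $D_{ji}\le\gamma$. Also $D_{ij}\le m_{ij}$,
since $f_{ij}$ is non-increasing. So \eqref{eq:gap} gives
$H_{ij}-F_{ij}\le1-\Delta<1$ for every pair, whence $G<1$. If $S=\{0,1\}$,
then $G=H_{01}-\frac12(F_{01}+F_{10})$, and \eqref{eq:gap} and
\eqref{eq:key} give
\begin{equation}\label{eq:Gbinary}
G=1-\gamma-\Delta+(D_{01}-\tfrac12m_{01})+(D_{10}-\tfrac12m_{10})
\le\gamma-\Delta<\gamma .
\end{equation}

Lastly, consider the binary symmetric channel. We may assume
$\epsilon<1/2$, and we put $r=\epsilon/(1-\epsilon)$. The walk $\log
L_{-n}$ stays negative for all $n\ge1$ with probability $1-2\epsilon$, and
then $R=r$. Otherwise $R\ge1$. Hence for both orders of the inputs,
\[
\psi_{ij}(s)=(1-2\epsilon)(1-r^s),\qquad
f_{ij}(s)=\frac{r^s\log(1/r)}{1-r^s}.
\]
Setting $s=1$ and using \eqref{eq:F} gives \eqref{eq:bscsmall}. As
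$\epsilon\to1/2$, we have $f_{ij}(s)\to1/s$ locally uniformly. The terms
of \eqref{eq:trap} are non-negative and bounded by their limits, so their
sum tends to $\gamma-\frac12$. Also $L_t\ge r^{|t|}$, so $\Delta\le1-r$ by
\eqref{eq:Delta}. It follows from \eqref{eq:Gbinary} that $G\to\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Discard any output symbols that never occur, and fix $0<u\le v<1$. Write
$Q_\sigma=(1-\sigma)Q_0+\sigma Q_1$, and let $\Phi_y(\sigma)$ be the point
of $[u,v]$ nearest to $\sigma Q_1(y)/Q_\sigma(y)$. In the coordinate
$\log\frac\sigma{1-\sigma}$, the map $\Phi_y$ adds $\log(Q_1(y)/Q_0(y))$
and then truncates. In particular it is non-decreasing. For $x\in\{0,1\}$
put
\[
d_x(\sigma)=\sum_yQ_x(y)\log\frac{Q_x(y)}{Q_\sigma(y)} .
\]
This is convex and non-negative, and vanishes only at $\sigma=x$. So $d_0$
is strictly increasing and $d_1$ is strictly decreasing.

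Consider the chain $\sigma_{k+1}=\Phi_{Y_k}(\sigma_k)$ when the input is
constantly $x$. There is a symbol $y$ with $Q_x(y)>Q_{1-x}(y)$, and a long
enough run of this symbol maps all of $[u,v]$ to one endpoint. The chain
therefore has a unique stationary law, to which it converges exponentially
fast, uniformly in the starting point. The same is true when $Y_k$ has
conditional law $Q_{\sigma_k}$, as it does in the reflecting scheme. That
scheme thus has a limiting transition rate $p(u,v)$, which is the
stationary mean of $|\sigma_{k+1}-\beta_k|$.

Let $\bar d_x$ be the stationary mean of $d_x$ for the constant input $x$.
For this input, set
$b_x(\sigma)=\sum_{k\ge1}\big(\E[d_x(\sigma_k)|\sigma_1=\sigma]-\bar
d_x\big)$. These functions are bounded, $b_0$ is non-decreasing, $b_1$ is
non-increasing, and
\begin{equation}\label{eq:poisson}
d_x(\sigma)=\bar d_x+b_x(\sigma)-\sum_yQ_x(y)\,b_x(\Phi_y(\sigma)).
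\end{equation}
Adding a constant to $b_1$ preserves \eqref{eq:poisson}. So we may assume
that, for some $\lambda\ge0$, the non-increasing function $b_1-b_0$ equals
$\lambda$ at $u$ and $-\lambda$ at $v$.

Call $[u,v]$ \emph{balanced} if $\bar d_0=\bar d_1$, and write $\bar d$
for the common value. We claim that the reflecting scheme on a balanced
interval is optimal at its own transition rate. Take an arbitrary scheme
with feedback, and compute $\sigma_k$ from its output by setting
$\sigma_1=u$ and $\sigma_{k+1}=\Phi_{Y_k}(\sigma_k)$. Apply
\eqref{eq:dual} with $q(y)=\prod_kQ_{\sigma_k}(y_k)$, and then
\eqref{eq:poisson}. If $N$ is the number of transitions, we get
\begin{align*}
I(U;Y_1^n)&\le\sum_{k=1}^n\E\,d_{X_k}(\sigma_k)\\
&=n\bar d+\sum_{k=1}^{n-1}
\E\big[b_{X_{k+1}}(\sigma_{k+1})-b_{X_k}(\sigma_{k+1})\big]+O(1)\\
&\le n\bar d+\lambda\,\E N+O(1).
\end{align*}
Hence $C_\fb(p)\le\bar d+\lambda p$ for every $p$. For the reflecting
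scheme, the first inequality is an equality because $q$ is the law of the
output. So is the second, because transitions from 0 to 1 occur only when
$\sigma_{k+1}=u$, and transitions from 1 to 0 only when $\sigma_{k+1}=v$.
Its information rate is therefore $\bar d+\lambda p(u,v)=C_\fb(p(u,v))$,
as claimed.

We now show that balanced intervals give all the required transition
rates. Write the interval as $[c-\omega,c+\omega]$ in the coordinate
$\log\frac\sigma{1-\sigma}$. The three chains above have unique stationary
laws, and their kernels are jointly weakly continuous in the state and in
$(c,\omega)$. Hence $\bar d_0$, $\bar d_1$ and $p(u,v)$ are continuous in
$(c,\omega)$. For a constant input, changing $c$ simply translates the
chain. So $\bar d_0-\bar d_1$ is strictly increasing in $c$, negative as
$c\to-\infty$ and positive as $c\to\infty$. For each $\omega\ge0$ there is
thus exactly one balanced interval, and it depends continuously on
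$\omega$.

When $\omega=0$, balance means $d_0(u)=d_1(u)$. This is the usual
condition for achieving capacity, so $u=v=\sigma_*$, $\lambda=0$ and $\bar
d$ is the unconstrained capacity. The transition rate is
$\E|\beta_k-\sigma_*|=p_*$. This settles the case $p\ge p_*$.

As $\omega\to\infty$, we have $u\to0$ and $v\to1$. For suppose that $u\ge
u_0>0$ along a sequence. Then $\bar d_0\ge d_0(u_0)>0$, and $v\to1$. For
the constant input 1, the stationary distance of the chain from the upper
endpoint, in the logarithmic coordinate, is stochastically dominated by
the maximum of a fixed random walk with negative drift. So $\sigma\to1$ in
probability. As $d_1\le d_1(u_0)$ on $[u,v]$, we get $\bar d_1\to0$,
contradicting balance. The argument for $v$ is symmetric. It follows that
$p(u,v)\le\max(u,1-v)\to0$, and by continuity every $p\in(0,p_*]$ occurs.

For the binary symmetric channel, symmetry shows that the balanced
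intervals are $[u,1-u]$ with $0<u\le1/2$. Started from $u=s_0$, the chain
$\sigma_k$ moves among $s_0,\ldots,s_{n-1}$ until the first time that
$\beta_k=s_n$. It then moves to $1-u$ and the mirror image of this process
begins. Call one such passage a \emph{cycle}. Its length has exponential
tails, which justifies the optional stopping below. Let $\nu$ be the
expected number of times in a cycle that $\beta_k=s_{-1}$. For any
function $f$, telescoping over the cycle gives
\[
\E\sum_k\big(f(\beta_k)-f(\sigma_k)\big)
=f(s_n)-f(s_0)+\nu\big(f(s_{-1})-f(s_0)\big).
\]
For $f(s)=s$ the left side vanishes. So $\nu=(s_n-s_0)/(s_0-s_{-1})$, and
in general the right side is $\langle f\rangle$. Taking $f=g$ shows that
the expected information in a cycle is $-\langle g\rangle$. For $f=\ell$
we have
\[
\E[\ell(\beta_k)-\ell(\sigma_k)|Y_1^{k-1}]
=\E\Big[(2X_k-1)\log\frac{Q_1(Y_k)}{Q_0(Y_k)}\,\Big|\,Y_1^{k-1}\Big]
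=\ell(\epsilon),
\]
so the expected length of a cycle is $\langle\ell\rangle/\ell(\epsilon)$.
The expected number of transitions in a cycle is
$\nu(s_0-s_{-1})+s_n-(1-u)=2s_n-1$. The renewal-reward theorem now gives
\eqref{eq:bsc}.

When $n=1$, every $\sigma_k$ is $u$ or $1-u$. The information rate is then
$g(\epsilon+(1-2\epsilon)u)-g(\epsilon)$ and the transition rate is
$\E|\sigma_{k+1}-\beta_k|=u-\epsilon$, which gives \eqref{eq:bsclarge}.
\end{proof}

\end{document}
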